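\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hg}{\widehat{\gamma}}
\DeclareMathOperator{\rank}{rank}

\title{Learning Perturbations at the Parametric Rate\\ without Hessian Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can be trained jointly with a latent perturbation of its prefixes by solving an unbiased estimating equation $\Psi=0$. \citet{Cen26a} bound the distance from the estimate $\hg$ to the population roots by $O_P(n^{-1/2}+\|\Psi(\hg)\|)$, under convexity and Hessian assumptions. We show that under those assumptions the bound holds for all approximate roots only if the parameter is identifiable. We then prove it for over-parameterized models without them. If the scale of the logits is trainable, the required nondegeneracy is automatic outside a closed, nowhere dense set of parameters that does not depend on the data. Away from this set, the bound holds for every estimate that fits the data law to a fixed accuracy. It is uniform over data laws, and it allows discrete tokens and ReLU layers. The proof rests on analytic continuation from infinite temperature. Examples show that neither the exceptional set nor the condition on the scale can be removed.
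\end{abstract}

\section{Introduction}\label{sec:intro}

Perturbing the prefix before predicting the next token can help a language model extrapolate beyond its corpus \citep{Cen26b}, as pre-additive noise does in regression \citep{SM25}. \citet{Cen26a} make the perturbation continuous and trainable. The likelihood is then an intractable integral, so they estimate the parameter $\gamma$ from an unbiased estimating equation $\Psi(\gamma)=0$. Their main result, Theorem~2, states that with $n$ training sequences
\begin{equation}\label{eq:rate}
d(\hg,\Gamma^*)=O_P\big(n^{-1/2}+\|\Psi(\hg)\|\big),
\end{equation}
where $\Gamma^*$ is the set of roots of $\E\Psi$. It assumes that $\Psi$ is continuously differentiable and that $\Gamma^*$ is convex and interior to a compact parameter set. It also assumes that the Jacobian of $\E\Psi$, called the Hessian there, has constant rank on $\Gamma^*$ and is negative definite on a fixed subspace.

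These assumptions are restrictive. The function $\Psi$ contains sampled tokens, so it jumps. Negative definiteness can fail on an open set of true parameters (Example~1). Moreover, under these assumptions \eqref{eq:rate} holds for all approximate roots only if $\Gamma^*$ is a single point (Proposition~\ref{prop:old}). The over-parameterized case, for which the theorem was intended, is therefore left open. We make three contributions.

\begin{itemize}
\item[(i)] We prove the nondegeneracy that earlier analyses assume. If the output scale is trainable, then on an open dense set of parameters the Jacobian has the largest rank that the network permits (Theorem~\ref{thm:nondeg}). The network need not be analytic or identifiable.
\item[(ii)] We deduce \eqref{eq:rate} in a finite-sample form that is uniform over data laws, including misspecified ones (Theorem~\ref{thm:rate}). It applies to estimates that fit the data law to a fixed accuracy. Theorem~\ref{thm:global} removes this proviso in three settings.
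\item[(iii)] We determine when convergence to $\Gamma^*$ means that the language model itself is recovered (Theorem~\ref{thm:law}). The supplement adds a solver that removes the residual term, and a rate in the number of tokens for long sequences.
\end{itemize}

\subsection{Related Works}

Three lines of work bear on these results.

\paragraph{Rates without identifiability.}
\citet{CHT07} obtain rates of convergence to an identified set from an assumed polynomial lower bound on the criterion. \citet{Zhou26} treat over-parameterized policies under the Hessian condition that \citet{Cen26a} adapt. \citet{ZEI26} give finite-sample rates for empirical risk minimizers around non-convex sets, assuming quadratic growth of the risk. Slower rates under assumed forms of degeneracy appear in \citet{DH18} and \citet{Ren21}. In all these works the local growth of the population criterion is a hypothesis. Here it is a conclusion, and it concerns an equation that need not come from any risk.

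\paragraph{Simulated moments.}
The estimator is a method of simulated moments with simulated instruments \citep{McF89}. Empirical process methods for discontinuous simulators go back to \citet{PP89}. To pass from a rank condition to an error bound, we use the iteration of \citet{Gra50} with a pseudo-inverse, as in \citet{BI66}. These two steps of our argument are classical.

\paragraph{Genericity and temperature.}
Points of locally constant rank are standard in identification theory \citep{Rot71}. So is proving a generic property by finding one point where a determinant is nonzero \citep[e.g.,][]{AMR09}. \citet{Coo21} applies Sard's theorem to over-parameterized networks, and Theorem~\ref{thm:global} uses it in a similar spirit. Sard's theorem for generic data does not cover a correctly specified model whose laws form a null set. We use instead the observation that a softmax linearizes at high temperature \citep{HVD15}, together with a zero-free region of the kind used for partition functions \citep{Bar16}. To our knowledge, the resulting rank theorem is new.

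\section{Methodology}\label{sec:method}

We study the model and the estimating equation of \citet{Cen26a}, written in terms of logits.

\textbf{Model}.
The vocabulary $\mathcal V$ has $V\ge2$ tokens. We observe independent sequences $X_1,\dots,X_n$ from an arbitrary law $\mu$ on $\mathcal V^L$. Let $\mathcal X$ be the set of prefixes of length $0,\dots,L-1$, each read as following a start token. Write $\mu(x)$ for the probability of the prefix $x$, and $\mu(x\bullet)$ for the vector $(\mu(xy))_{y\in\mathcal V}$. Distances between laws are in $\ell_1$.

A latent vector $w\in\R^r$ with a known law generates a perturbation $T_\beta(w|x)$ of the embedded prefix, which is passed to a base model $P_\theta$. With $\gamma=(\theta,\beta)\in\R^m$ and $\sigma$ the softmax, write
\[
P_\theta\big(\bullet\mid x+T_\beta(w|x)\big)=\sigma\big(z_\gamma(x,w)\big),
\]
where the logits $z_\gamma(x,w)\in\R^V$ are centered to sum to zero. Let $\dot z_\gamma(x,w)\in\R^{V\times m}$ be their Jacobian in $\gamma$. At a kink we use the value returned by back-propagation, with $\mathrm{ReLU}'(0)=0$. Put
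\[
q_\gamma(x)=\E\,\sigma\big(z_\gamma(x,w)\big),\qquad A_\gamma(x)=\E\,\dot z_\gamma(x,w).
\]
The next-token probabilities $q_\gamma(x)$ define a law $\mu_\gamma$ on $\mathcal V^L$. Dropping the argument $x$ means stacking over $\mathcal X$.

\textbf{Estimation}.
For each sequence $i$, position $t$ and $k\le K$, draw independently two latent vectors $w_{itk},\widetilde w_{itk}$ and a uniform variable $U_{itk}$. The synthetic token $\widetilde X_{itk}(\gamma)$ is sampled from $\sigma(z_\gamma(X_{i,<t},\widetilde w_{itk}))$. We fix its dependence on $\gamma$ by inverting the distribution function at $U_{itk}$.

The estimating function is the score of the observed token minus that of the synthetic token, both evaluated at $w_{itk}$. The normalizing constant of the softmax cancels. With $e_y$ the basis vector of token $y$, and after division by $K$,
\[
\Psi(\gamma)=\frac1{nK}\sum_{i,t,k}\dot z_\gamma(X_{i,<t},w_{itk})^\top\big(e_{X_{it}}-e_{\widetilde X_{itk}(\gamma)}\big).
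\]
Its expectation is
\begin{equation}\label{eq:F}
F_\mu(\gamma)=A_\gamma^\top b_\mu(\gamma),\qquad b_\mu(\gamma)=\big(\mu(x\bullet)-\mu(x)q_\gamma(x)\big)_{x\in\mathcal X}.
\end{equation}
If $\mu=\mu_\gamma$, then $\gamma$ is a root. The Jacobian of $F_\mu$ there is
\[
H_\gamma=-\sum_{x\in\mathcal X}\mu_\gamma(x)\,A_\gamma(x)^\top\dot q_\gamma(x),
\]
where $\dot q_\gamma$ is the Jacobian of $q_\gamma$. This matrix pairs the derivative of the mean logits with the derivative of the mean probabilities. It need not be symmetric or semidefinite, and it can vanish where the Fisher information is nonsingular.

\section{Theoretical Guarantees}\label{sec:theory}

All proofs are in the supplement. We begin with a notion of smoothness that tolerates kinks. Call a parameter \emph{smooth} if it lies in an open ball $\mathcal B$ for which there are a constant $C$ and a function $B$ with $\E B(w)^3<\infty$ such that, for all $x\in\mathcal X$, $\gamma\in\mathcal B$ and $\delta>0$:
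\begin{itemize}
\item[(a)] the logits are $B(w)$-Lipschitz on $\mathcal B$, $\|\dot z_\gamma(x,w)\|\le B(w)$, and $\dot z_\gamma(x,w)$ is their derivative at $\gamma$ for almost every $w$;
\item[(b)] $\E\sup\{\|\dot z_{\gamma'}(x,w)-\dot z_\gamma(x,w)\|:\gamma'\in\mathcal B,\ \|\gamma'-\gamma\|\le\delta\}\le C\delta$.
\end{itemize}
Let $\mathcal U$ be the open set of smooth parameters. Put $\Gamma^*=\{\gamma\in\mathcal U:F_\mu(\gamma)=0\}$, and let $d(\gamma,\Gamma^*)$ be the Euclidean distance to it. We do not require $\Gamma^*$ to be bounded, since rescaling symmetries of a network have unbounded orbits.

\begin{proposition}[Scope of the earlier assumptions]\label{prop:old}
Let $\Gamma\subset\mathcal U$ be compact. Suppose that $\Gamma^*\cap\Gamma$ is nonempty, convex and interior to $\Gamma$, and that $F_\mu$ is differentiable at its points. If \eqref{eq:rate} holds for every sequence $\hg\in\Gamma$ with $\Psi(\hg)\xrightarrow{p}0$, then $\Gamma^*\cap\Gamma$ is a single point, and the Jacobian of $F_\mu$ there is nonsingular.
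\end{proposition}

The gap in \citet{Cen26a} is in their Lemma~1(ii). It uses $\|Q^\top v\|=\|v\|$ for a matrix with $Q^\top Q=I$, which is true only for $v$ in the column space of $Q$. We work with two assumptions on the architecture instead.

\begin{assumption}[Smoothness on average]\label{ass:smooth}
The set $\mathcal U$ is dense in $\R^m$.
\end{assumption}

\begin{assumption}[Trainable scale]\label{ass:scale}
The parameter splits as $\gamma=(u,\eta)$ so that, with $\Lambda_\tau\gamma=(\tau u,\eta)$, we have $z_{\Lambda_\tau\gamma}=\tau z_\gamma$ and $\dot z_{\Lambda_\tau\gamma}\Lambda_\tau=\tau\dot z_\gamma$ for all $\tau>0$.
\end{assumption}

Assumption~\ref{ass:scale} holds when $u$ collects the weights and bias of an untied output layer. Its second identity is then the chain rule. The number $\tau$ is an inverse temperature. Define
\[
\mathcal R=\{\gamma\in\mathcal U:\rank A\text{ is constant near }\gamma\},\qquad
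\Omega=\{\gamma\in\mathcal R:\rank H_\gamma=\rank A_\gamma\}.
\]
Neither set depends on the data law. Note that $\rank H_\gamma\le\rank A_\gamma$ always holds.

\begin{proposition}[Architectures]\label{prop:arch}
Let the logits be computed by finitely many ReLUs and layers that are everywhere analytic in their inputs and parameters. Then $\mathcal U$ has full Lebesgue measure, so Assumption~\ref{ass:smooth} holds, in either of the following cases.
\begin{itemize}
\item[(i)] The latent vector is standard Gaussian. The analytic layers have polynomially bounded derivatives up to order two. Each ReLU acts on an affine function of $w$ whose coefficients are analytic in $\gamma$ and whose slope is not identically zero.
\item[(ii)] The latent vector is uniform on a box, or Gaussian conditioned on a box.
\end{itemize}
In case (ii), $\mathcal R$ contains an open set of full measure on which $A$ and $q$ are $C^m$.
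\end{proposition}

Case (i) covers the perturbation generator of \citet{Cen26a} combined with a GELU or SwiGLU transformer. Case (ii) allows ReLUs anywhere. The next two theorems are our main results.

\begin{theorem}[Automatic nondegeneracy]\label{thm:nondeg}
Let Assumption~\ref{ass:smooth} hold.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:scale}, for every $\gamma\in\mathcal R$ and $\bar\tau<\infty$, we have $\Lambda_\tau\gamma\in\Omega$ for all but finitely many $\tau\in(0,\bar\tau]$. The set $\Omega$ is open and dense in $\R^m$, and $\mathcal R\setminus\Omega$ is Lebesgue-null.
\item[(ii)] Without Assumption~\ref{ass:scale}, the set $\Omega$ of the model with logits $\tau z_\gamma$ is open and dense for all but countably many $\tau>0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let $\Gamma\subset\Omega$ be compact. There are $\varepsilon,C>0$ with the following property. For every data law $\mu$ and all $n,K\ge1$, there is a random variable $\xi_n\ge0$ with $\E\xi_n\le Cn^{-1/2}$ such that
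\[
d(\gamma,\Gamma^*)\le\xi_n+2\|H_\gamma^+\Psi(\gamma)\|\le\xi_n+C\|\Psi(\gamma)\|
\]
simultaneously for all $\gamma\in\Gamma$ with $\|\mu_\gamma-\mu\|\le\varepsilon$. Here $H_\gamma^+$ is the pseudo-inverse. In particular, \eqref{eq:rate} holds for every estimator that lies in $\Gamma$ and satisfies $\|\mu_{\hg}-\mu\|\le\varepsilon$ with probability tending to one.
\end{theorem}

Suppose that both assumptions hold and that the data come from a parameter $\gamma_0$. For an open dense set of $\gamma_0$, the two theorems give \eqref{eq:rate} on a fixed neighborhood of $\gamma_0$, and of any compact set of parameters in $\Omega$ with the same law. In case (ii) of Proposition~\ref{prop:arch}, this holds for almost every $\gamma_0$. No condition on the Hessian or on the shape of $\Gamma^*$ is needed. The one case that Proposition~\ref{prop:old} leaves to the earlier theorem is also covered, because a nonsingular $H_{\gamma_0}$ forces $\gamma_0\in\Omega$.

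The condition on the fit excludes roots whose law is far from that of the data. The next result covers these roots too. ``Almost every'' refers to Lebesgue measure on the simplex of laws.

\begin{theorem}[Global rates]\label{thm:global}
Let $\Gamma\subset\mathcal U$ be compact, let $\hg$ be any estimator in $\Gamma$, and consider laws $\mu$ for which $\Gamma^*\cap\Gamma\ne\emptyset$.
\begin{itemize}
\item[(i)] If $\Gamma\subset\Omega$ and $A$ has the largest possible rank $|\mathcal X|(V-1)$ on $\Gamma$, then \eqref{eq:rate} holds for every $\mu$.
\item[(ii)] If $\Gamma\subset\mathcal R$ and $A,q$ are $C^m$ near $\Gamma$, then \eqref{eq:rate} holds for almost every $\mu$.
\item[(iii)] If $\Gamma$ is semialgebraic and $A,q$ are analytic near $\Gamma$, then for almost every $\mu$ there is $\alpha>0$ such that
\[
d(\hg,\Gamma^*)=O_P\big(n^{-1/2}+(nK)^{-\alpha/2}+\|\Psi(\hg)\|^\alpha\big).
\]
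\end{itemize}
\end{theorem}

Part (iii) imposes no rank condition. It shows that, for almost every data law, singular roots can amplify the simulation and optimization errors but leave the order of the sampling error unchanged.

A root of $F_\mu$ need not generate the data. The last result shows that a comparison of two ranks decides whether nearby roots do.

\begin{theorem}[Recovery of the language model]\label{thm:law}
Let $\mu=\mu_{\gamma_0}$ with $\gamma_0\in\Omega$, and put $\rho=\rank A_{\gamma_0}$. Then $\rank\dot q_{\gamma_0}\ge\rho$.
\begin{itemize}
\item[(i)] If $\rank\dot q=\rho$ near $\gamma_0$, then every root near $\gamma_0$ has law $\mu$. Every estimator in a sufficiently small fixed neighborhood of $\gamma_0$ satisfies $\|\mu_{\hg}-\mu\|=O_P(n^{-1/2}+\|\Psi(\hg)\|)$.
\item[(ii)] If $\rank\dot q_{\gamma_0}>\rho$, then every neighborhood of $\gamma_0$ contains roots whose law is not $\mu$.
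\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

Three examples show that the restrictions in Theorem~\ref{thm:nondeg} are needed. They have $L=1$, and all their parameters are smooth. By Lemma~\ref{lem:fail}, \eqref{eq:rate} fails if $\|F_\mu(\gamma)\|=o(d(\gamma,\Gamma^*))$ along non-roots that tend to a root. When $V=2$, we specify the difference of the two logits, and $q_\gamma$ denotes the probability of the first token.

\textbf{Example 1: exceptional temperatures}.
Let $V=2$, with logit difference $\gamma w$, where $w=4$ with probability $1/3$ and $w=-1$ otherwise. Both assumptions hold, $\mathcal R=\R$, and
\[
F_{\mu_{\gamma_0}}(\gamma)=\tfrac23(q_{\gamma_0}-q_\gamma).
\]
The analytic function $q$ has $q_0=1/2$ and $\dot q_0=1/6$, and it tends to $1/3$ as $\gamma\to\infty$. So it has a local maximum at some $\gamma_1>0$. If $\gamma_0=\gamma_1$, the root is isolated and the derivative vanishes there, so \eqref{eq:rate} fails.

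There is also an interval on which $\dot q<0$, and hence $H>0$. Negative definiteness fails on this whole interval, while Theorem~\ref{thm:rate} applies. Finally, replacing the value $4$ by $2$ gives $A\equiv0$ with $q$ nonconstant. So case (ii) of Theorem~\ref{thm:law} can occur on an open set.

\textbf{Example 2: a drop in rank}.
Let $V=2$, with logit difference $u\eta$. Then $\Omega=\mathcal R=\R^2\setminus\{0\}$ and
\[
F_{\mu_{\gamma_0}}(u,\eta)=(q_{\gamma_0}-q_{(u,\eta)})(\eta,u)^\top.
\]
If $u_0\eta_0\neq0$, the parameters with the true law form a hyperbola in $\Omega$, and Theorem~\ref{thm:rate} applies along this non-convex set. If $u_0\eta_0=0$, then $\Gamma^*$ is the union of the axes. At $(t,t)$ with $t\downarrow0$, the distance to $\Gamma^*$ is $t$ and $\|F_\mu\|$ has order $t^3$. So \eqref{eq:rate} fails near the one point outside $\mathcal R$.

\textbf{Example 3: a frozen scale}.
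Let $V=3$, and let a fair coin $w$ choose between two logit vectors $z^1,z^2$. Let $f_1,f_2$ be an orthonormal basis of the plane of centered vectors, and let $S$ be the Jacobian of $\sigma$. The map
\[
(z^1,z^2)\mapsto\tfrac12\big(z^1+z^2,\ \sigma(z^1)+\sigma(z^2)\big)
\]
has an analytic local inverse wherever $S(z^1)-S(z^2)$ is invertible on that plane. This is so when $z^1=0$ and $\sigma(z^2)$ is close to a vertex of the simplex. Hence there are $z^\circ$, $q^\circ$, $a>0$ and analytic curves $z^1_\gamma,z^2_\gamma$, $\gamma\in\R$, with
\[
\E z_\gamma=z^\circ+a(f_1\sin\gamma-f_2\cos\gamma),\qquad q_\gamma=q^\circ+a(f_1\cos\gamma+f_2\sin\gamma).
\]
Then $F_{\mu_{\gamma_0}}(\gamma)=a^2\{\cos(\gamma-\gamma_0)-1\}$, so \eqref{eq:rate} fails at \emph{every} true parameter. Yet the model is analytic, $A$ has constant rank, and the Fisher information is positive. Thus Assumption~\ref{ass:scale} cannot be dropped from Theorem~\ref{thm:nondeg}(i).

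\section{Concluding Remarks}

A trainable output scale makes the estimating equation nondegenerate at generic parameters. This gives the parametric rate in over-parameterized models without a Hessian assumption.

Some limits remain. The constants are not explicit in the size of the network. If the scale is frozen, as when only attention adapters are trained, Theorem~\ref{thm:nondeg}(ii) does not single out a given temperature. For a null set of data laws, which may contain the model, the parametric rate for poorly fitting roots is proved only under Theorem~\ref{thm:global}(i).

\clearpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{Additional Theoretical Results}

On the interval in Example~1 where $H>0$, small steps in the direction of $F_\mu$ move away from the true parameter. The following iteration works whatever the sign of $H$. It uses a single matrix, which is an expectation under the model at the starting point.

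\begin{theorem}[Removing the residual]\label{thm:solver}
The constant $\varepsilon$ in Theorem~\ref{thm:rate} can be chosen so that the following holds. Start from any $\gamma^{(0)}\in\Gamma$ with $\|\mu_{\gamma^{(0)}}-\mu\|\le\varepsilon$, and set
\[
\gamma^{(j+1)}=\gamma^{(j)}-H_{\gamma^{(0)}}^+\Psi(\gamma^{(j)}).
\]
Then $d(\gamma^{(j)},\Gamma^*)=O_P(n^{-1/2})$, uniformly over $j\ge\frac12\log_2n$.
\end{theorem}

Next, suppose that the network reads only the last $\ell$ tokens, with short prefixes padded by a fixed token. Take $\mathcal X=\mathcal V^\ell$. Under $\gamma$, the contexts form a Markov chain with a unique stationary law $\pi_\gamma$. Define $\Omega_\infty$ like $\Omega$, with $\pi_\gamma(x)$ in place of $\mu_\gamma(x)$ in $H_\gamma$. The next bound depends on the number of tokens, and it allows $n=1$.

\begin{theorem}[Long sequences]\label{thm:long}
Theorem~\ref{thm:nondeg} holds for $\Omega_\infty$. Let $\Gamma\subset\Omega_\infty$ be compact, and let the data come from $\gamma_0$. There is $\varepsilon>0$ such that, as $L\to\infty$ with any $n,K\ge1$, every estimator $\hg\in\Gamma$ with $\|q_{\hg}-q_{\gamma_0}\|\le\varepsilon$ satisfies
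\[
d(\hg,\Gamma^*)=O_P\big((nL)^{-1/2}+\|\Psi(\hg)\|/L\big).
\]
Here $\Gamma^*$ is the set of roots of $\E\Psi$ at length $L$.
\end{theorem}

\section{Auxiliary Results and Proofs}

Constants $C$ may change from line to line. Expectations of suprema are outer expectations where necessary. We write $S(z)=\operatorname{diag}\sigma(z)-\sigma(z)\sigma(z)^\top$ for the Jacobian of the softmax, and $\widehat\mu$ for the empirical law. We use five published facts. Theorem~\ref{thm:nondeg} needs none of them, and Theorem~\ref{thm:rate} needs only the first.

\begin{itemize}
\item[(F1)] Suppose that a class of functions $\phi$ has a square-integrable envelope and $L_2$ bracketing numbers that are polynomial in the inverse bracket size. Then $\E\sup_\phi|\sum_{j\le N}\{\phi(Y_j)-\E\phi(Y_j)\}|\le C\sqrt N$ for i.i.d.\ $Y_j$ and all $N$ \citep[Corollary 19.35]{Vaa98}.
\item[(F2)] Let $\mathcal G\subset\R^a\times\R^b$ be compact and subanalytic, with fibers $\mathcal G_y\subset\R^a$. Almost every $y\in\R^b$ has a neighborhood on which the fibers are either all empty, or Lipschitz in $y$ for the Hausdorff distance. This is the Sard theorem of \citet{Iof07} for a compact graph; see also \citet{DP11}.
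\item[(F3)] In the same setting, there is $C$ such that the $\delta$-neighborhood of any fiber of dimension less than $a$ has volume at most $C\delta$, for $\delta\le1$ \citep[Chapter 5]{YC04}.
\item[(F4)] The integral over $w$ of a bounded subanalytic function of $(\gamma,w)$ on a compact box is definable in the o-minimal structure $\R_{\mathrm{an,exp}}$ \citep{CLR00}. Definable functions are $C^m$ off a closed null set, and definable sets have null boundary \citep{DM96}.
\item[(F5)] Let $f,g$ be continuous subanalytic functions on a compact subanalytic set, with $g=0$ wherever $f=0$. Then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$. This is the \L ojasiewicz inequality \citep[Theorem 6.4]{BM88}.
\end{itemize}

\subsection{Lemmas with proofs}

\begin{lemma}[A zero-free sector]\label{lem:sector}
For every $z\in\R^V$, the map $\tau\mapsto\sigma(\tau z)$ extends holomorphically to
\[
\mathcal S=\{\tau\in\mathbb C:|\operatorname{Im}\tau|<\operatorname{Re}\tau/\log(2V)\},
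\]
and its coordinates have modulus at most $2$ there.
\end{lemma}

\begin{proof}
Put $c_y=\max_{y'}z_{y'}-z_y\ge0$. Then $\sigma_y(\tau z)=e^{-\tau c_y}/Z(\tau)$, where $Z(\tau)=\sum_ye^{-\tau c_y}$. One term of $Z$ equals $1$.

Let $\tau\in\mathcal S$. If $c_y\operatorname{Re}\tau\le\log(2V)$, then $c_y|\operatorname{Im}\tau|\le1<\pi/2$, so $e^{-\tau c_y}$ has positive real part. Otherwise its modulus is below $1/(2V)$. Hence $\operatorname{Re}Z(\tau)\ge1/2$, while each numerator has modulus at most $1$.
\end{proof}

The sector does not depend on $z$. This is what allows unbounded logits in the next lemma.

\begin{lemma}[Continuation from infinite temperature]\label{lem:temp}
Fix $\gamma\in\mathcal U$. Let $\mu_{\gamma,\tau}$ be the law generated by the logits $\tau z_\gamma$, and put
\[
M_\gamma(\tau)=\sum_x\mu_{\gamma,\tau}(x)\,A_\gamma(x)^\top\,\E\big[S(\tau z_\gamma(x,w))\,\dot z_\gamma(x,w)\big].
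\]
For each $\bar\tau<\infty$, we have $\rank M_\gamma(\tau)=\rank A_\gamma$ for all but finitely many $\tau\in(0,\bar\tau]$.
\end{lemma}

\begin{proof}
Let $\rho=\rank A_\gamma$. The columns of $M_\gamma(\tau)$ lie in the range of $A_\gamma^\top$, so its rank is at most $\rho$. We may assume $\rho\ge1$.

By Lemma~\ref{lem:sector}, $\sigma(\tau z_\gamma)$ and $S(\tau z_\gamma)$ are holomorphic on $\mathcal S$ and bounded there, uniformly in $w$. Also $\E\|\dot z_\gamma\|<\infty$. By the theorems of Fubini and Morera, $\E\sigma(\tau z_\gamma)$ and $\E[S(\tau z_\gamma)\dot z_\gamma]$ are holomorphic on $\mathcal S$. Each weight $\mu_{\gamma,\tau}(x)$ is a product of coordinates of the former. So $M_\gamma$ is real-analytic on $(0,\infty)$.

As $\tau\downarrow0$, the matrix $S(\tau z)$ tends to $V^{-1}I-V^{-2}\mathbf1\mathbf1^\top$. Since the logits are centered, $\mathbf1^\top\dot z_\gamma=0$. With $|x|$ the length of $x$, dominated convergence gives
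\[
\lim_{\tau\downarrow0}M_\gamma(\tau)=\sum_xV^{-|x|-1}A_\gamma(x)^\top A_\gamma(x).
\]
This matrix is positive semidefinite, with kernel $\ker A_\gamma$. Let the columns of $Q$ be an orthonormal basis of $(\ker A_\gamma)^\perp$. The function $\det\{Q^\top M_\gamma(\tau)Q\}$ is analytic on $(0,\infty)$ and has a positive limit at $0$. It therefore has finitely many zeros in $(0,\bar\tau]$. At every other $\tau$ the rank is $\rho$.
\end{proof}

\begin{lemma}[Uniform deviations]\label{lem:dev}
The function $q$ is differentiable on $\mathcal U$, with $\dot q_\gamma=\E[S(z_\gamma)\dot z_\gamma]$. The functions $A$, $q$ and $\dot q$ are locally Lipschitz. For compact $\Gamma\subset\mathcal U$, there is $C$ independent of $\mu,n,K$ such that
\[
\E\sup_\Gamma\|\Psi-F_{\widehat\mu}\|\le C(nK)^{-1/2},\qquad \E\sup_\Gamma\|F_{\widehat\mu}-F_\mu\|\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to work on one ball $\mathcal B$ from the definition of smoothness. The formula for $\dot q$ follows from (a) by dominated convergence. Condition (b) makes $A$ Lipschitz. Since $S$ is bounded and Lipschitz, (a) and (b) give $\|\dot q_{\gamma'}-\dot q_\gamma\|\le C(1+\E B^2)\|\gamma'-\gamma\|$.

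Fix a prefix $x$ and a token $y$, and consider
\[
\phi_\gamma(w,\widetilde w,U)=\dot z_\gamma(x,w)^\top\big(e_y-e_{\widetilde X(\gamma)}\big).
\]
These functions have envelope $2B(w)$ and mean $A_\gamma(x)^\top(e_y-q_\gamma(x))$. Fix $\gamma$ and $\delta\le1$, and let $\Delta(w)$ be the supremum in (b). The synthetic token can change within distance $\delta$ of $\gamma$ only if $U$ is within $CB(\widetilde w)\delta$ of one of the cumulative probabilities at $\gamma$. This event $\mathcal E$ has probability at most $C\delta$ and is independent of $w$. We have
\[
\sup_{\|\gamma'-\gamma\|\le\delta}\|\phi_{\gamma'}-\phi_\gamma\|\le2\Delta(w)+2B(w)\mathbf1_{\mathcal E}.
\]
Since $\Delta\le2B$, the Cauchy--Schwarz inequality gives $\E\Delta^2\le(\E\Delta)^{1/2}(\E\Delta^3)^{1/2}\le C\delta^{1/2}$. The supremum thus has $L_2$ norm at most $C\delta^{1/4}$. A $\delta$-net of $\mathcal B$ yields $O(\delta^{-m})$ brackets of that size for each coordinate, so (F1) applies.

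Now condition on the data. The pair $(x,y)$ contributes at most $nK$ independent copies of $\phi_\gamma$ to $nK\Psi$, and the conditional mean of $\Psi$ is $F_{\widehat\mu}$. Summing (F1) over the finitely many pairs proves the first bound. The second follows from $\sup_\Gamma\|F_{\widehat\mu}-F_\mu\|\le C\|\widehat\mu-\mu\|$ and $\E\|\widehat\mu-\mu\|\le(V^L/n)^{1/2}$.
\end{proof}

\begin{lemma}[Error bound]\label{lem:eb}
Let $\Gamma\subset\Omega$ be compact. There are $\kappa,\delta,\varepsilon>0$ such that the closed $\delta$-neighborhood $\Gamma'$ of $\Gamma$ lies in $\Omega$, and the following hold whenever $\gamma\in\Gamma$ and $\|\mu-\mu_\gamma\|\le\varepsilon$.
\begin{itemize}
\item[(i)] We have $\|H_\gamma^+\|\le\kappa$ and $\|H_\gamma^+F_\mu(\gamma)\|\le\delta/4$. For $\|v\|,\|v'\|\le\delta$,
\begin{equation}\label{eq:strict}
\|F_\mu(\gamma+v)-F_\mu(\gamma+v')-H_\gamma(v-v')\|\le\|v-v'\|/(2\kappa).
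\end{equation}
\item[(ii)] The map $\Phi(v)=v-H_\gamma^+F_\mu(\gamma+v)$ is a $\frac12$-contraction of $D=\{v\perp\ker H_\gamma:\|v\|\le\delta\}$, and $\|\Phi\|\le3\delta/4$ on $D$. Its fixed point $v^*$ satisfies
\[
\gamma+v^*\in\Gamma^*,\qquad\|v^*\|\le2\|H_\gamma^+F_\mu(\gamma)\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The set $\Omega$ is open, because $H$ is continuous, rank is lower semicontinuous, and $\rank H\le\rank A$. On $\Omega$, both $A$ and $H$ are continuous with locally constant rank. So their nonzero singular values are at least some $1/\kappa$ on $\Gamma$. Take $\delta$ small enough that $\Gamma'\subset\Omega$.

By \eqref{eq:F},
\begin{align*}
F_\mu(\gamma+v)-F_\mu(\gamma+v')={}&(A_{\gamma+v}-A_{\gamma+v'})^\top b_\mu(\gamma+v)\\
&-\sum_x\mu(x)A_{\gamma+v'}(x)^\top\{q_{\gamma+v}(x)-q_{\gamma+v'}(x)\}.
\end{align*}
Since $b_{\mu_\gamma}(\gamma)=0$, we have $\|b_\mu(\gamma+v)\|\le C(\varepsilon+\|v\|)$. By the Lipschitz bounds of Lemma~\ref{lem:dev}, the right side differs from $H_\gamma(v-v')$ by at most $C_1(\delta+\varepsilon)\|v-v'\|$. Also $\|F_\mu(\gamma)\|\le C_1\varepsilon$ and $\|A_{\gamma+v}-A_\gamma\|\le C_1\delta$. The constant $C_1$ is uniform over $\Gamma$ and remains valid when $\delta$ decreases. Choose $\delta\le1/(4C_1\kappa)$ and $\varepsilon=\min\{\delta,\delta/(4C_1\kappa)\}$. This proves (i).

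The range of $H_\gamma^+$ is $(\ker H_\gamma)^\perp$, and $H_\gamma^+H_\gamma$ is the identity on that subspace. Hence (i) gives the contraction property and $\|\Phi(v)\|\le\delta/2+\delta/4$. The fixed point satisfies $\|v^*\|\le2\|\Phi(0)\|$ and $H_\gamma^+F_\mu(\gamma+v^*)=0$.

It remains to show that the whole vector $F_\mu(\gamma+v^*)$ vanishes. The rank of $A$ has a constant value $\rho$ on the ball of radius $\delta$ around $\gamma$, since this ball is a connected subset of $\mathcal R$. If $\rho=0$, then $F_\mu=0$ on the ball. Otherwise, let the columns of $Q$ be an orthonormal basis of the range of $A_\gamma^\top$. As $\gamma\in\Omega$, this is also the range of $H_\gamma$, which is $(\ker H_\gamma^+)^\perp$. Therefore
\[
0=Q^\top F_\mu(\gamma+v^*)=(A_{\gamma+v^*}Q)^\top b_\mu(\gamma+v^*).
\]
The singular values of $A_\gamma Q$ are at least $1/\kappa>C_1\delta$, so $A_{\gamma+v^*}Q$ has rank $\rho$. It thus has the same range as $A_{\gamma+v^*}$. It follows that $A_{\gamma+v^*}^\top b_\mu(\gamma+v^*)=0$.
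\end{proof}

\begin{lemma}[Necessity of an error bound]\label{lem:fail}
Suppose that $\gamma_j\notin\Gamma^*$ converge to a point of $\Gamma^*$, with $\|F_\mu(\gamma_j)\|=o(d(\gamma_j,\Gamma^*))$. Then \eqref{eq:rate} fails for a sequence $\hg$ taken from the $\gamma_j$ and satisfying $\Psi(\hg)\xrightarrow{p}0$.
\end{lemma}

\begin{proof}
Take $\hg=\gamma_{j(n)}$, where $j(n)\to\infty$ so slowly that $\sqrt n\,d(\hg,\Gamma^*)\to\infty$. By Lemma~\ref{lem:dev},
\[
n^{-1/2}+\|\Psi(\hg)\|=\|F_\mu(\hg)\|+O_P(n^{-1/2})=o_P\big(d(\hg,\Gamma^*)\big).\qedhere
\]
\end{proof}

\subsection{Proofs of theorems and propositions}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
The set $Z=\Gamma^*\cap\Gamma$ is compact. Suppose that it has more than one point. Let $\gamma_1,\gamma_2\in Z$ realize its diameter, and let $v$ be the unit vector from $\gamma_1$ to $\gamma_2$. Since $F_\mu$ vanishes on the segment between them, its Jacobian at $\gamma_2$ annihilates $v$. So $F_\mu(\gamma_2+tv)=o(t)$.

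On the other hand, $Z$ lies in the half-space $\{\gamma:v^\top(\gamma-\gamma_2)\le0\}$, and $\gamma_2$ is interior to $\Gamma$. So $d(\gamma_2+tv,\Gamma^*)=t$ for small $t>0$. Lemma~\ref{lem:fail} gives a contradiction. If $Z$ is one point with a singular Jacobian, argue in the same way with a unit vector in the kernel.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arch}]
Replacing each ReLU by zero or by the identity gives finitely many analytic \emph{branches} of the network. The matrix $\dot z_\gamma(x,w)$ is the Jacobian of the branch selected by the signs of the ReLU inputs. In both cases, locally in $\gamma$, a polynomial $B(w)$ bounds the Lipschitz constant of the logits and the first two derivatives of all branches. The supremum in (b) is therefore at most
\[
B(w)\delta+2B(w)\mathbf1\{\text{the branch changes within distance $\delta$ of $\gamma$}\}.
\]
We bound the mean of the second term for small $\delta$. The bound also shows that the branch is almost surely constant near $\gamma$, which completes (a).

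(i) Let $c(\gamma)^\top w+c_0(\gamma)$ be the input of a ReLU. The slopes vanish only on a closed null set, so work on a ball where they are bounded away from zero. A change of sign requires $|c(\gamma)^\top w+c_0(\gamma)|\le C\delta(1+\|w\|)$. Condition on the component $w_\perp$ of $w$ orthogonal to $c(\gamma)$. For small $\delta$, the other component must lie in an interval of length at most $C\delta(1+\|w_\perp\|)$. The Gaussian integral of $B$ over this event is at most $C\delta$.

(ii) Let $g(\gamma,w)$ be the product of those ReLU inputs, over all branches and prefixes, that are not identically zero. It is analytic and not identically zero. By induction over the ReLUs, the branch is constant on any connected set where $g\ne0$. Let $Z_\gamma$ be the zero set of $g(\gamma,\bullet)$ in the box. Outside a closed null set of parameters, $Z_\gamma$ has dimension less than $r$.

Apply (F2) with $\gamma$ in increasing closed balls. Almost every parameter then has a neighborhood on which $Z_\gamma$ is empty or Lipschitz in $\gamma$. There, a change of branch requires $w$ to lie within $C\delta$ of $Z_\gamma$. By (F3), this has probability at most $C\delta$, and $B$ is bounded on the box.

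Finally, in case (ii), $A$ and $q$ are definable on every compact box by (F4). So are the level sets of $\rank A$. Removing their boundaries, and the closed null set where $A$ or $q$ is not $C^m$, proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondeg}]
The set $\mathcal R$ is open. In any nonempty open subset of $\mathcal U$, a point that maximizes $\rank A$ belongs to $\mathcal R$, by lower semicontinuity. So $\mathcal R$ is dense, by Assumption~\ref{ass:smooth}. Openness of $\Omega$ was shown in the proof of Lemma~\ref{lem:eb}.

(i) By Assumption~\ref{ass:scale}, $\mathcal U$ is invariant under $\Lambda_\tau$. Together with Lemma~\ref{lem:dev}, it gives
\[
A_{\Lambda_\tau\gamma}=\tau A_\gamma\Lambda_\tau^{-1},\qquad
\dot q_{\Lambda_\tau\gamma}=\tau\,\E[S(\tau z_\gamma)\dot z_\gamma]\Lambda_\tau^{-1},\qquad
\mu_{\Lambda_\tau\gamma}=\mu_{\gamma,\tau}.
\]
Thus $\Lambda_\tau$ preserves $\rank A$ and $\mathcal R$, and
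\[
H_{\Lambda_\tau\gamma}=-\tau^2\Lambda_\tau^{-1}M_\gamma(\tau)\Lambda_\tau^{-1}.
\]
Lemma~\ref{lem:temp} gives the first claim.

Let $\mathcal N=\mathcal R\setminus\Omega$. For every $\gamma\in\R^m$, only finitely many $\tau\in[1,2]$ satisfy $\Lambda_\tau\gamma\in\mathcal N$. By Fubini's theorem, $\Lambda_\tau^{-1}\mathcal N$ is null for some $\tau$, so $\mathcal N$ is null. Hence $\Omega$ is dense in $\mathcal R$, and so in $\R^m$.

(ii) The model with logits $\tau z_\gamma$ has the same set $\mathcal R$. Its matrices are $\tau A_\gamma$ and $-\tau^2M_\gamma(\tau)$. Apply Lemma~\ref{lem:temp} at each point of a countable dense subset of $\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\kappa$ and $\varepsilon$ from Lemma~\ref{lem:eb}, and put $\xi_n=2\kappa\sup_\Gamma\|\Psi-F_\mu\|$. Lemma~\ref{lem:dev} gives $\E\xi_n\le Cn^{-1/2}$. For $\gamma\in\Gamma$ with $\|\mu_\gamma-\mu\|\le\varepsilon$, Lemma~\ref{lem:eb} gives
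\[
d(\gamma,\Gamma^*)\le2\|H_\gamma^+F_\mu(\gamma)\|\le\xi_n+2\|H_\gamma^+\Psi(\gamma)\|\le\xi_n+2\kappa\|\Psi(\gamma)\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
For (i) and (ii), it suffices by Lemma~\ref{lem:dev} to prove
\begin{equation}\label{eq:global}
d(\gamma,\Gamma^*)\le C\|F_\mu(\gamma)\|\quad\text{for all }\gamma\in\Gamma.
\end{equation}

(i) Each block of $b_\mu(\gamma)$ sums to zero. By the rank condition, $A_\gamma$ maps onto the space of such arrays. So $\|F_\mu(\gamma)\|\ge c\|b_\mu(\gamma)\|_1$ on $\Gamma$, for some $c>0$.

Consider the law that draws the first $t$ tokens from $\mu$ and the rest from $q_\gamma$. Its distance from the corresponding law for $t-1$ is the total $\ell_1$ norm of the blocks with $|x|=t-1$. Summing over $t$ gives $\|\mu-\mu_\gamma\|\le\|b_\mu(\gamma)\|_1$. Hence either $\|\mu-\mu_\gamma\|\le\varepsilon$ and Lemma~\ref{lem:eb} applies, or $\|F_\mu(\gamma)\|\ge c\varepsilon$. Since $d(\gamma,\Gamma^*)\le\operatorname{diam}\Gamma$, both cases give \eqref{eq:global}.

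(ii) Cover $\Gamma$ by finitely many small open balls in $\mathcal R$. On a ball where $\rank A=0$, every point is a root. On each other ball, $\rank A=\rho\ge1$, and we may fix $Q$ with $\rho$ orthonormal columns such that $A_\gamma Q$ has rank $\rho$ throughout. As in Lemma~\ref{lem:eb}, $G(\gamma,\mu)=Q^\top F_\mu(\gamma)$ vanishes exactly when $F_\mu(\gamma)$ does.

The map $G$ is affine in $\mu$. We claim that its linear part, on the tangent space of the simplex, is onto $\R^\rho$. If not, there is $v\ne0$ such that
\[
\sum_{t\le L}\big(A_\gamma(X_{<t})Qv\big)^\top\big(e_{X_t}-q_\gamma(X_{<t})\big)
\]
is constant over $X\in\mathcal V^L$. Under $\mu_\gamma$ the summands are martingale differences, so each has variance zero. Since $q_\gamma>0$, each vector $A_\gamma(x)Qv$ has equal coordinates. It is centered, so it vanishes. This contradicts the injectivity of $A_\gamma Q$.

Thus $G^{-1}(0)$ is a $C^m$ manifold over the open simplex, and its dimension exceeds that of the simplex by $m-\rho<m$. By Sard's theorem, almost every $\mu$ is a regular value of the projection $(\gamma,\mu)\mapsto\mu$ on this manifold. For such $\mu$, the map $G(\bullet,\mu)$ is a submersion at each of its zeros. The implicit function theorem gives \eqref{eq:global} near each root in $\Gamma$. These roots form a compact set, and $\|F_\mu\|$ is bounded below on $\Gamma$ outside any neighborhood of it. This proves \eqref{eq:global}.

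(iii) Let $\mathcal G$ be the set of pairs $(\gamma,\mu')$, with $\gamma\in\Gamma$ and $\mu'$ a law, such that $F_{\mu'}(\gamma)=0$. It is compact and subanalytic. By (F2) and the boundedness of $\Gamma$, for almost every $\mu$ with $\mathcal G_\mu\ne\emptyset$ there is $C_1$ such that $d(\gamma,\mathcal G_\mu)\le C_1\|\mu'-\mu\|$ on $\mathcal G$.

The continuous subanalytic function $\{d(\gamma,\mathcal G_\mu)-C_1\|\mu'-\mu\|\}_+$ therefore vanishes wherever $F_{\mu'}(\gamma)$ does. Apply (F5) and set $\mu'=\widehat\mu$:
\[
d(\hg,\Gamma^*)\le C_1\|\widehat\mu-\mu\|+C\|F_{\widehat\mu}(\hg)\|^\alpha.
\]
The first term is $O_P(n^{-1/2})$. By Lemma~\ref{lem:dev}, $\|F_{\widehat\mu}(\hg)\|\le\|\Psi(\hg)\|+O_P((nK)^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Write $H=H_{\gamma_0}$. We have $\ker\dot q_{\gamma_0}\subset\ker H$ and $\rank H=\rho$, so $\rank\dot q_{\gamma_0}\ge\rho$. Apply Lemma~\ref{lem:eb} to a small closed ball around $\gamma_0$.

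(i) The two kernels now coincide. By the constant rank theorem, $\Gamma^\circ=\{\gamma:q_\gamma=q_{\gamma_0}\}$ is a $C^1$ manifold near $\gamma_0$, with tangent space $\ker H$ at $\gamma_0$. So every root $\gamma$ close to $\gamma_0$ can be written as $\gamma'+v$, with $\gamma'\in\Gamma^\circ$ close to $\gamma_0$ and $v\perp\ker H$.

Both $\gamma$ and $\gamma'$ are roots. Hence \eqref{eq:strict} at $\gamma_0$ gives $\|v\|=\|H^+Hv\|\le\|v\|/2$. Thus $v=0$ and $\gamma\in\Gamma^\circ$. The rate follows from Theorem~\ref{thm:rate}, since $\gamma\mapsto\mu_\gamma$ is locally Lipschitz.

(ii) Choose $v\in\ker H$ with $\dot q_{\gamma_0}v\ne0$. Then $F_\mu(\gamma_0+tv)=o(t)$. By Lemma~\ref{lem:eb}, there are roots $\gamma_t=\gamma_0+tv+o(t)$. For small $t\ne0$, they satisfy $q_{\gamma_t}-q_{\gamma_0}=t\dot q_{\gamma_0}v+o(t)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Use Lemma~\ref{lem:eb} at $\gamma=\gamma^{(0)}$. Put $v_j=\gamma^{(j)}-\gamma^{(0)}$ and $\zeta=\sup_{\Gamma'}\|\Psi-F_\mu\|$. By Lemma~\ref{lem:dev}, $\zeta=O_P(n^{-1/2})$, so $\kappa\zeta\le\delta/4$ with probability tending to one.

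Every $v_j$ is orthogonal to $\ker H_\gamma$. If $v_j\in D$, then $\|v_{j+1}-\Phi(v_j)\|\le\kappa\zeta$. On the above event, all $v_j$ therefore lie in $D$, and
\[
\|v_{j+1}-v^*\|\le\tfrac12\|v_j-v^*\|+\kappa\zeta.
\]
Hence $d(\gamma^{(j)},\Gamma^*)\le2^{-j}\delta+2\kappa\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The $\ell$-step transition matrix of the contexts is positive. So the stationary law is a positive rational function of the positive array $q$, with a nonvanishing denominator. Lemma~\ref{lem:temp} uses only that its weights are analytic in $\tau$ and have positive limits at $0$. It therefore holds with stationary weights, and so does Theorem~\ref{thm:nondeg}.

Let $\nu_L(x,y)$ be the expected fraction of positions with context $x$ and next token $y$. The mean of $\Psi/L$ is given by \eqref{eq:F}, with $\nu_L(x,y)$ and its marginal in place of $\mu(xy)$ and $\mu(x)$. Lemma~\ref{lem:eb} uses $\mu$ only through these arrays. It thus applies whenever $\nu_L$ is close to the array $\pi_\gamma(x)q_\gamma(x)$. This holds at $\gamma=\hg$ for small $\varepsilon$ and large $L$, because $\nu_L$ converges to that array at $\gamma_0$. So
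\[
d(\hg,\Gamma^*)\le2\kappa\big\{\|\Psi(\hg)\|+\sup\nolimits_\Gamma\|\Psi-\E\Psi\|\big\}/L.
\]
In the proof of Lemma~\ref{lem:dev}, each pair $(x,y)$ now contributes at most $nLK$ draws, and the number of pairs does not depend on $L$. The simulation error of $\Psi/L$ is therefore $O_P((nLK)^{-1/2})$, uniformly on $\Gamma$. The chain mixes geometrically, so the count of each pair has variance $O(nL)$. The sampling error of $\Psi/L$ is thus $O_P((nL)^{-1/2})$, which completes the proof.
\end{proof}

\end{document}
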